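# Exact Uniformly Minimum Variance Unbiased Estimation of Population Size Indices under Ewens, Pitman and Gibbs Sampling Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Ewens sampling formula, the expected size indices of a population have no unbiased estimator from a smaller sample of fixed size. We show that this obstacle disappears if sampling is continued whenever too few repeats have been seen. Every population characteristic then has an explicit, exact uniformly minimum variance unbiased estimator, which is the same for all Gibbs partitions of a given index. For small size indices the estimator is non-negative. When the Gibbs index is non-negative and the sample has $D$ repeats, it is within a factor $1+O(1/D)$ of a plug-in rule, however large the population is. Under the Ewens formula, its variance approaches the Cramér–Rao bound whether the diversity parameter is fixed or diverges. For a positive index, it is an asymptotically Bayes predictor of the number of population uniques under all Pitman and normalized generalized gamma priors of that index.

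**Keywords:** Gibbs Partition, Inverse Sampling, Population Unique, UMVUE.

## 1 Introduction

Ewens (1972) introduced a law of random partitions in genetics, and Pitman (1995) added a second parameter to it. Both laws are used in ecology and disclosure control, and both are Gibbs partitions in the sense of Gnedin and Pitman (2006).

Write $x^{[m]}=x(x+1)\cdots(x+m-1)$. For $\alpha<1$, let $\mathscr G_\alpha$ be the set of laws under which a random partition $\Pi_N$ of $\{1,\dots,N\}$ equals any given partition with class sizes $n_1,\dots,n_k$ with probability
$$V_k\prod_{j=1}^k(1-\alpha)^{[n_j-1]}.\tag{1}$$
The weights $V_1,\dots,V_N\ge0$ are arbitrary apart from normalization. Equivalently, the law of the number of classes $K_N$ is arbitrary. The Pitman formula $P_\theta$, with $\theta>\max(-\alpha,-N\alpha)$, is the case
$$V_k=\frac{\omega_{k-1}(\theta)}{(\theta+1)^{[N-1]}},\qquad \omega_h(\theta)=\prod_{j=1}^h(\theta+j\alpha).$$
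For $\alpha=0$ it is the Ewens formula.

Let $S_i$ be the number of population classes of size $i$, and let $R_i=E[S_i]$. Under $P_\theta$,
$$R_i(\theta)=\Lambda_i\frac{(\theta+\alpha)^{[N-i]}}{(\theta+1)^{[N-1]}},\qquad \Lambda_i=\binom Ni(1-\alpha)^{[i-1]}.\tag{2}$$

Hirose and Mano (2021) sought a uniformly minimum variance unbiased estimator (UMVUE) of $R_i$ from a sample of size $n$. For $\alpha=0$ and bounded $\theta$, they constructed estimators whose bias is $o((\log n)^{-2})$ and whose mean squared error matches the information bound to that order. Their study leaves three questions. Is an exact UMVUE available? Would it be non-negative? What happens when $\theta$ grows with $n$, as in Tsukuda (2017)? For $\theta$ large relative to $n$, one of their estimators was often negative in simulations.

We answer these questions by a small change in the sampling plan. For population uniques, the plan is to draw $n$ individuals and, *only if they all belong to different classes*, to continue until the first repeat. An exact UMVUE then exists, takes values in $[0,N]$, and is efficient under the Ewens formula for fixed and for growing $\theta$. Existence and non-negativity hold for the entire $(N-1)$-dimensional model $\mathscr G_\alpha$.

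The existence argument follows a classical line. Girshick, Mosteller and Savage (1946) studied complete sampling plans for Bernoulli trials. Goodman (1953) estimated the size of a population by sampling until a given number of recaptures. Christman and Nayak (1994) and Christman (1996) characterized the complete plans for equally likely classes. For symmetric Dirichlet frequencies, Keener, Rothman and Starr (1987) obtained an estimator of the number of classes that is a UMVUE when the sample size is at least that number; see also Huillet and Paroissin (2008).

Our main work is to control the behavior of the estimator. Unbiased extrapolation to a finite population can produce enormous values of either sign, as in Goodman (1949). We exclude this by a positivity property of divided differences and a ratio inequality for positive solutions of the Stirling recursion. Portnoy (1977) proved asymptotic efficiency of UMVUEs for independent, identically distributed observations. Here the target, the parameter and the plan may all vary with the sample size. The Bayesian estimators of Lijoi, Mena and Prünster (2007) and Favaro, Lijoi and Prünster (2013) also concern Gibbs partitions, but they require the weights to be specified.

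Section 2 determines what is possible with a fixed sample size. Section 3 constructs the UMVUE and states its properties. Section 4 specializes to population uniques, and Section 5 discusses limitations. Throughout, $\alpha$ is known and individuals are drawn at random without replacement. Proofs are collected in the appendices.

## 2 Unbiased Estimation with a Fixed Sample Size

By exchangeability, we label individuals in the order of drawing. The first $m$ draws reveal the restriction $\Pi_m$ of $\Pi_N$ to $\{1,\dots,m\}$. It has $K_m$ classes and $D_m=m-K_m$ *repeats*.

Define the generalized Stirling numbers by $s(1,1)=1$, $s(m,k)=0$ unless $1\le k\le m$, and
$$s(m+1,k)=s(m,k-1)+(m-k\alpha)s(m,k).\tag{3}$$
Then $P(K_N=k)=V_ks(N,k)$. For any function $Y$ of $\Pi_N$, the conditional mean $E[Y\mid K_N]$ is free of the weights, and
$$E_\theta[Y]\,(\theta+1)^{[N-1]}=\sum_{k=1}^NE[Y\mid K_N=k]\,s(N,k)\,\omega_{k-1}(\theta).\tag{4}$$

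**Proposition 1.** *Let $1\le n<N$.*

*(i) No $R_i$ has an estimator based on $\Pi_n$ that is unbiased under every $P_\theta$.*

*(ii) For $\alpha=0$, with the minimum taken over all estimators based on $\Pi_n$,*
$$\min_T\ \sup_{\theta>0}\frac{|E_\theta[T]-R_1(\theta)|}{N}=\frac12\prod_{j=1}^{n-1}\frac{\sqrt{N-1}-\sqrt j}{\sqrt{N-1}+\sqrt j}.$$

The proof is in Appendix B.1. As $N\to\infty$, the product tends to zero if and only if $n^3/N\to\infty$. By (i), any plan that admits an unbiased estimator must allow a census with positive probability. That probability can be very small.

**Remark 2.1.** The proof of (i) also applies to $\eta(\theta)=E_\theta[K_N]$. Hence the exact unbiasedness of $\eta(\hat\theta_{ML})$, stated in Remark 2.1 of Hirose and Mano (2021), requires $n=N$.

## 3 Exact UMVUE

### 3.1 Sampling plan and general estimator

Let $1\le d<n\le N$. The *plan $(n,d)$* stops at the first time $\tau\ge n$ with $D_\tau\ge d$, or at $\tau=N$ if there is no such time. The choice $n=d+1$ is inverse sampling. For fixed $d$ and large $n$, the plan is a sample of size $n$ with an occasional extension.

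If an extension ends with the $d$th repeat, put $\nu=\tau-1$. Otherwise put $\nu=\tau$. With $K=K_\tau=K_\nu$, we have
$$\tau=\min\{N,\max(n,K+d)\},\qquad \nu=\min\{N,\max(n,K+d-1)\}.$$

Let $[F]_k$ be the divided difference of a function $F(\theta)$ at $-\alpha,-2\alpha,\dots,-k\alpha$, with $[F]_0=0$. It is the coefficient of $\omega_{k-1}$ in the Newton expansion of $F$. For $\alpha=0$, it is the Taylor coefficient of $\theta^{k-1}$. Define
$$\hat g(m,k)=\frac{\big[g(\theta)(\theta+1)^{[m-1]}\big]_k}{s(m,k)},\qquad 1\le k\le m.\tag{5}$$
For $g(\theta)=E_\theta[Y]$, the function in brackets has no pole in $(-m,\infty)$, so (5) is well defined. As shown in Appendix A, it can be computed from its diagonal values by the convex combinations
$$\hat g(m+1,k)=q\,\hat g(m,k-1)+(1-q)\,\hat g(m,k),\qquad q=\frac{s(m,k-1)}{s(m+1,k)},\quad k\le m.\tag{6}$$
The first term is absent when $k=1$.

**Theorem 1.** *Let $\alpha<1$, let $Y$ be any function of $\Pi_N$, and put $g(\theta)=E_\theta[Y]$. Under the plan $(n,d)$, the estimator $\hat g=\hat g(\nu,K)$ satisfies*
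$$E[\hat g\mid K_N]=E[Y\mid K_N].$$
*It is the unique UMVUE of $E[Y]$ in $\mathscr G_\alpha$. It is also the unique UMVUE in the submodel $\{P_\theta\}$, with $\theta$ ranging over any open interval.*

The proof is in Appendix B.2. We write $\hat R_i$ and $\hat\eta$ for the estimators obtained from $Y=S_i$ and $Y=K_N$.

### 3.2 Non-negativity

Although (5) is an alternating sum, it respects the natural constraints on the size indices. The number of repeats determines exactly how far this extends.

**Theorem 2.** *Let $\alpha<1$. Under the plan $(n,d)$, the following hold.*

*(i) For every sample, $\hat R_i\ge0$ for $1\le i\le d+1$.*

*(ii) For every sample, $\sum_{i=1}^d i\hat R_i\le N$ and $K\le\hat\eta\le N$.*

*(iii) If $n<N$, then $\hat R_{d+2}<0$ when $K=N-d$.*

The proof is in Appendix B.3.

### 3.3 Comparison with a plug-in estimator

Applying (5) to $g(\theta)=\theta$ gives
$$\hat\theta(m,k)=\frac{s(m,k-1)}{s(m,k)}-k\alpha=\frac{s(m+1,k)}{s(m,k)}-m.\tag{7}$$
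For $\alpha<0$, this is the estimator of Keener, Rothman and Starr (1987), up to scale. Next, let
$$\tilde R_i(\theta;m,k)=\Lambda_i(\theta+k\alpha)\psi_m(\theta),\qquad 
\psi_m(\theta)=\frac{(\theta+\alpha)^{[N-i]}}{(\theta+\alpha)^{[m]}(\theta+m)^{[N-m]}},\tag{8}$$
with common factors cancelled. If $N\ge m+i$, then $\tilde R_i/\binom Ni$ is the probability under $P_\theta$, given $K_m=k$, that $i$ specified unsampled individuals form a population class. For $\alpha=0$, we simply have $\tilde R_i(\theta;m,k)=R_i(\theta)$.

**Theorem 3.** *Let $0\le\alpha<1$ and $i\ge1$. There is a constant $C=C(i,\alpha)$ such that, whenever $1\le k\le m\le N$ and $D=m-k\ge C$,*
$$\big|\hat R_i(m,k)-\tilde R_i(\hat\theta(m,k);m,k)\big|\le\frac CD\,\tilde R_i(\hat\theta(m,k);m,k).$$

The proof is in Appendix B.4. The bound is deterministic and does not involve $N$. It shows that one estimate $\hat\theta=\hat\theta(\nu,K)$ reproduces the exact UMVUEs of all small size indices up to a relative error $O(1/D)$.

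### 3.4 Efficiency

First let $\alpha=0$. The increments of $D_m$ are independent Bernoulli variables, and its mean and variance are
$$A_m(\theta)=\sum_{j=1}^{m-1}\frac j{\theta+j},\qquad v_m(\theta)=\sum_{j=1}^{m-1}\frac{j\theta}{(\theta+j)^2}.\tag{9}$$
The Fisher information of the plan about $\xi=\log\theta$ is $I=E_\theta[v_\tau(\theta)]$.

**Theorem 4.** *Let $\alpha=0$, $i\ge1$ and $\theta_0>0$. There is a constant $C=C(i,\theta_0)$ such that, for all $i\le d<n\le N$ and all $\theta\ge\theta_0$ with $I\ge C$,*
$$\begin{aligned}
(i)\quad&0\le \operatorname{Var}_\theta(\hat R_i)-\frac{\{\theta R_i'(\theta)\}^2}{I}\le\frac{C\,R_i(\theta)^2}{I^2};\\
(ii)\quad&\operatorname{Var}_\theta(\hat R_1)\le\Big(1+\frac CI\Big)\frac{\{\theta R_1'(\theta)\}^2}{I}.
\end{aligned}$$

**Corollary 1.** *Let $\alpha=0$ and fix $d\ge i$. Suppose that $n\to\infty$ and $\theta_0\le\theta=o(n^2)$, with $N\ge n$ arbitrary. Then $v_n\to\infty$, $P_\theta(\tau>n)\le2^de^{-v_n/2}$, $E_\theta[\tau]/n\to1$, and*
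$$E_\theta[\hat R_i]=R_i,\qquad \operatorname{Var}_\theta(\hat R_i)=\frac{(\theta R_i')^2}{v_n}+O\Big(\frac{R_i^2}{v_n^2}\Big).$$

Both are proved in Appendix B.5. Since $v_n\le n^2/\theta$, the corollary covers every growth rate of $\theta$ for which the information in a sample of size $n$ diverges.

For $0<\alpha<1$ and fixed $\theta$, the ratio $S_1/N^\alpha$ has a random limit. The natural criterion is then the error in predicting $S_1$ itself. Regard $P_\theta$ as a law on partitions of the positive integers, and let $\mathscr F_\tau$ denote the observed data.

**Theorem 5.** *Fix $0<\alpha<1$ and $d\ge1$. Let $Q$ be a law with a bounded, almost surely positive density with respect to some $P_\theta$. If $n\to\infty$ and $N/n\to\infty$, then*
$$\frac{E_Q[(\hat R_1-S_1)^2]}{E_Q[\operatorname{Var}_Q(S_1\mid\mathscr F_\tau)]}\to1.$$
*Both the numerator and the denominator are of exact order $N^{2\alpha}n^{-\alpha}$.*

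The proof is in Appendix B.6. The denominator is the risk of the best predictor that knows $Q$. The theorem includes all Pitman laws of index $\alpha$. It also includes the normalized generalized gamma laws, whose densities with respect to $P_0$ are proportional to $\exp(-\beta L^{-1/\alpha})$, where $\beta>0$ and $L=\lim K_m/m^\alpha$ (Pitman, 2003).

**Remark 3.1.** If $\alpha\in[0,1)$ is unknown as well as $\theta$, then for $N\ge7$ not even a census yields a UMVUE of $R_1$. To see this, put $a=1-\alpha$ and condition on $K_N=N-4$. The possible non-singleton class sizes are $(2,2,2,2)$, $(3,2,2)$, $(3,3)$, $(4,2)$ and $(5)$. Up to positive constants, their weights are
$$a^4,\quad a^3(a+1),\quad a^2(a+1)^2,\quad a^2(a+1)(a+2),\quad a^{[4]}.$$
The only linear relation among them has coefficients $(0,1,-2,1,0)$, and it defines an unbiased estimator of zero. A UMVUE $T$ is a function of the size indices and is uncorrelated with this estimator. It is therefore constant on the three middle patterns. Unbiasedness and (4) force $T-S_1$ either to vanish on these patterns or to alternate strictly in sign. Neither is possible, because $S_1$ takes the values $N-7$, $N-6$, $N-6$ there.

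## 4 Application to Disclosure Control: Population Uniques

In disclosure control, the classes are the cells of a table of identifying attributes, and $S_1$ counts the population uniques. If the first $n$ records are released, the expected number of population uniques among them is $(n/N)R_1$. Without a model, the corresponding risk can be assessed uniformly only for sampling fractions down to about $1/\log n$ (Camerlenghi et al., 2021). The Ewens and Pitman formulas are standard models for this problem (Hoshino, 2001).

Take $d=1$. By Theorems 1 and 2, $(n/N)\hat R_1$ is the exact UMVUE of this risk and lies in $[0,n]$, for every sampling fraction. Under the Ewens formula,
$$\hat R_1=\frac N{s(\nu,K)}\sum_{j=1}^{K-1}\frac{(-1)^{j-1}s(\nu,K-j)}{(N-1)^j},\qquad \nu=\max(n,K).$$

The alternating sum can be avoided. Put $u(\theta)=1/(\theta+N-1)$, so that $R_1=N-N(N-1)u$. Polynomial division in (5) gives
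$$\hat u(j,j)=\frac1{N-1}\prod_{l=1}^{j-1}\Big(1-\frac l{N-1}\Big),\tag{10}$$
and (6) supplies the remaining values.

The sample is extended with probability $\prod_{j<n}\theta/(\theta+j)$. Consider two simulation settings of Hirose and Mano (2021), both with $\theta=900$. For $n=1000$, this probability is below $10^{-100}$. For $n=20$, it exceeds $3/4$. The extension occurs precisely on the samples whose maximum likelihood estimate of $\theta$ is infinite.

Theorem 1 also applies to $Y=(\hat R_1-S_1)^2$. Thus the mean squared prediction error has an exact UMVUE as well.

## 5 Conclusion and Discussion

Requiring a few repeats in the sample yields an exact UMVUE of every population characteristic, simultaneously for all Gibbs partitions of a given index. For small size indices, exact unbiasedness is compatible with non-negativity and with efficiency, at an asymptotically negligible cost in sample size.

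Three restrictions cannot simply be dropped. The plan must allow a census (Proposition 1), non-negativity ends at $i=d+1$ (Theorem 2), and Theorem 1 fails when $\alpha$ is unknown (Remark 3.1).

Other points remain open here. For bounded $\theta$, the variance remainder in Corollary 1 is $O((\log n)^{-2})$, whereas Hirose and Mano (2021) obtain $o((\log n)^{-2})$ for their biased estimators. We have aimed at uniformity and have not refined this case. For $\alpha>0$, Theorems 1–3 hold for all weights, but we have not determined the variance when $\theta$ diverges. Nor have we studied the effect of substituting an estimate of $\alpha$.

## Appendix A Conventions and Related Results

The positive constants $C$ and $c$ may change from line to line. They depend only on the quantities held fixed in the statement being proved.

Divided differences satisfy
$$[(\theta+a)F]_k=[F]_{k-1}+(a-k\alpha)[F]_k,\qquad[(\theta+\alpha)F(\theta+\alpha)]_k=[F]_{k-1}.\tag{11}$$
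By the first identity, the numerator of (5) obeys recursion (3). This proves (6).

Under (1), a path $(K_1,\dots,K_N)$ has probability $V_{K_N}\prod(m-\alpha K_m)$, where the product is over those $m$ with $K_{m+1}=K_m$. Hence $K_N,K_{N-1},\dots$ is a Markov chain, and
$$P(K_m=k-1\mid K_{m+1}=k)=q$$
with $q$ as in (6); see Gnedin and Pitman (2006). Consequently, $\hat g(m,K_m)$ is a martingale in decreasing $m$ until the time $J=\max\{m\le N:D_m=0\}$. The time $\nu$ is the largest $m\ge n$ such that $m=n$ or $D_m<d$. It is a stopping time for the reversed chain, and $\nu\ge J$. Optional stopping gives
$$E[\hat g(\nu,K)\mid K_N]=\hat g(N,K_N),\qquad \hat g(\nu,K)=E[\hat g(J,J)\mid K].\tag{12}$$
This also holds for $g(\theta)=\theta$, whose diagonal values are
$$\hat\theta(j,j)=(1-\alpha)\binom j2-j\alpha.\tag{13}$$

We use two published results. First, a sum of independent Bernoulli variables has a log-concave law, and every mode is within one of the mean (Darroch, 1964). Second, if a martingale $M$ starts at zero and has increments bounded by $b$, then for $p\ge2$,
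$$\|M\|_p\le C_p\big(\|\langle M\rangle\|_{p/2}^{1/2}+b\big),\tag{14}$$
where $\langle M\rangle$ is its predictable quadratic variation (Burkholder, 1973).

The following lemmas are proved in Appendix C.

**Lemma 1.** *Let $F(\theta)=\prod_{j=1}^p(\theta+a_j)\big/\prod_{r=1}^t(\theta+b_r)$ with $a_1\le\dots\le a_p$. Let $x_1,\dots,x_k$ satisfy $x_j\le a_j$ for $j\le\min(k,p)$, and $x_j<b_r$ for all $j$ and $r$. If $k\ge2$, suppose also that*
$$k-2+r\le p\quad\text{and}\quad a_{k-2+r}\le b_r\qquad(1\le r\le t).$$
*Then the divided difference $F[-x_1,\dots,-x_k]$ is non-negative.*

In the remaining lemmas, $0\le\alpha<1$.

**Lemma 2.** *Let $w\ge0$ be an integer. Suppose that $G(m,l)$ is positive and obeys (3) for $1\le l\le k$ and $m\ge l+w$, with $G(m,0)=0$. Put $y(m,l)=G(m+1,l)/G(m,l)$ and $j=m-l-w$. Then $y(m,l)\ge m-l\alpha$, and*
$$y(m+1,l)\ge\frac j{j+1}\,y(m,l),\qquad y(m,l-1)\ge\frac j{j+1}\,y(m,l),$$
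*the last inequality holding for $l\ge2$.*

**Lemma 3.** *There is a constant $c_\alpha$ such that $\hat\theta(m+1,l)\le\hat\theta(m,l)+c_\alpha$ for $1\le l\le m$, and $\hat\theta(m,l-1)\le\hat\theta(m,l)+c_\alpha$ for $2\le l\le m$.*

**Lemma 4.** *Let $g(\theta)=\prod_{t=1}^i(\theta+b_t)^{-1}$ with all $b_t\ge m-i$. If $l\ge1$ and $D=m-l\ge C$, then*
$$\hat g(m,l)=g(\hat\theta(m,l))\{1+O(1/D)\}.$$
*The constants depend only on $i$ and $\alpha$.*

## Appendix B Proof of Theorems

### B.1 Proposition 1

Apply (4) with $n$ in place of $N$. The expectations of estimators based on $\Pi_n$ are exactly the functions $p(\theta)/(\theta+1)^{[n-1]}$ with $\deg p\le n-1$. They have no pole at $1-N$. At that point the numerator of (2) equals $\prod_{j=i}^{N-1}(\alpha-j)\ne0$, so $R_i$ has a pole there. This proves (i).

For (ii), we use the classical Chebyshev–Markov rational function (Achieser, 1956). Let $b$ range over $1,\dots,n-1$ and $N-1$, let $z^2=-\theta$, and put
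$$H(\theta)=\cos\Big(2\sum_b\arctan\sqrt{\theta/b}\Big)=\frac{\prod_b(\sqrt b+z)^2+\prod_b(\sqrt b-z)^2}{2\prod_b(\theta+b)}.$$
The numerator is a polynomial of degree $n$ in $\theta$. Let $\beta$ be the product in (ii). At $1-N$, the residue of $H$ is $(-1)^{n-1}2(N-1)/\beta$, and that of $R_1$ is $-N(N-1)$. Hence $R_1+(-1)^{n-1}(N\beta/2)H$ is the expectation of an estimator, whose maximal bias is $N\beta/2$.

The function $H$ alternates between $1$ and $-1$ at $n+1$ points of $[0,\infty]$. If another estimator had a smaller maximal bias, the difference of the two expectations would change sign $n$ times. This is impossible for a numerator of degree at most $n-1$. ∎

### B.2 Theorem 1

By (4), $\hat g(N,k)=E[Y\mid K_N=k]$. Conditional unbiasedness now follows from (12).

The restriction $\Pi_m$ has a law of the form (1), and $\tau$ is a function of $K$. Thus $K$ is sufficient by the factorization criterion.

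Suppose that $E_\theta[f(K)]=0$ on an open interval. The polynomials $\omega_{k-1}$ are linearly independent, so (4) gives $E[f(K)\mid K_N=k]=0$ for every $k$. Given $K_N=k$, we have $K\le k$. Equality holds when the first $k$ individuals belong to different classes, which has positive probability. Induction on $k$ gives $f=0$. Hence $K$ is complete in both models, and the Lehmann–Scheffé theorem applies. ∎

### B.3 Theorem 2

For $i\le M\le N$, the probability that $\{1,\dots,i\}$ is a class of $\Pi_M$ is
$$p_{i,M}(\theta)=(1-\alpha)^{[i-1]}(\theta+\alpha)^{[M-i]}\big/(\theta+1)^{[M-1]}.$$
If $M\le m$, then $\hat p_{i,M}(m,k)$ is a conditional probability, by (4) with $m$ in place of $N$. If $M>m$, it is a positive multiple of $\big[(\theta+\alpha)^{[M-i]}/(\theta+m)^{[M-m]}\big]_k$. Apply Lemma 1 with
$$x_j=j\alpha,\quad a_j=\alpha+j-1,\quad b_r=m+r-1,\quad p=M-i,\quad t=M-m.$$
Its conditions hold when $i\le m-k+2$. Therefore
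$$\hat p_{i,M}(m,k)\ge0\quad\text{if }M\le m\text{ or }i\le m-k+2.\tag{15}$$
Either $\nu=N$ or $\nu-K\ge d-1$. Since $R_i=\binom Nip_{i,N}$, part (i) follows.

Decompose the event that the class of individual 1 has more than $d$ members according to its $(d+1)$th member $M$. This gives
$$1-\frac1N\sum_{i=1}^diR_i=\sum_{M=d+1}^N\binom{M-2}{d-1}p_{d+1,M}.$$
The map (5) is linear and preserves constants, so (15) yields the first claim of (ii). The same identity with $d=1$ and population size $M$ shows that $0\le\hat p_{1,M}\le1$. Since $E_\theta[K_m]=\sum_{M\le m}p_{1,M}$, we have $\hat\eta=K+\sum_{M>\nu}\hat p_{1,M}$. This yields the second claim.

For (iii), we have $\nu=N-1$ and $k=N-d$. The relevant function is $(\theta+\alpha)^{[k-2]}/(\theta+N-1)$. It is a polynomial of degree less than $k-1$ plus $\rho/(\theta+N-1)$, where $\rho$ has sign $(-1)^k$. Its divided difference is
$$(-1)^{k-1}\rho\Big/\prod_{j=1}^k(N-1-j\alpha)<0.\qquad∎$$

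### B.4 Theorem 3

If $N\le m+i$, then $\psi_m$ is the reciprocal of a product of $i$ linear factors. If $L=N-m-i>0$, partial fractions give
$$\psi_m(\theta)=\frac1{(\theta+N-i+1)^{[i-1]}}\sum_{j=0}^L\frac{\gamma_j}{\theta+m+j},\qquad\gamma_j=\frac{(1-\alpha)^{[j]}\alpha^{[L-j]}}{j!\,(L-j)!}\ge0.\tag{16}$$
In both cases $\psi_m(\theta)=\phi(\theta+\alpha)$, where $\phi$ is a non-negative combination of functions covered by Lemma 4.

For $k=1$, both estimators in the theorem vanish. Let $k\ge2$. We have $R_i(\theta)(\theta+1)^{[m-1]}=\Lambda_i(\theta+\alpha)^{[m]}\psi_m(\theta)$. The second identity in (11) and Lemma 4 give
$$\hat R_i(m,k)=\Lambda_i\frac{s(m,k-1)}{s(m,k)}\,\hat\phi(m,k-1)=\Lambda_i\{\hat\theta(m,k)+k\alpha\}\,\phi(\hat\theta(m,k-1))\{1+O(1/D)\}.$$

Put $y=\hat\theta(m,k)+m\ge D$. Lemma 2 with $G=s$, together with Lemma 3, shows that
$$|\hat\theta(m,k-1)-\hat\theta(m,k)-\alpha|\le Cy/D.$$
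Each linear factor in $\phi$ is at least $y/2$ at $\hat\theta(m,k)+\alpha$. Hence $\phi(\hat\theta(m,k-1))=\psi_m(\hat\theta(m,k))\{1+O(1/D)\}$. ∎

### B.5 Theorem 4 and Corollary 1

The score for $\xi$ is the stopped martingale $Z=A_\tau(\theta)-D_\tau$, and $E[Z^2]=I$. Let $m_*$ be the least $m\in[n,N]$ with $A_m(\theta)\ge d$, or $N$ if there is none. Put $v=v_{m_*}(\theta)$.

We consider $g=R_i$. When $\theta>N$, we also consider $g=u=1/(\theta+N-1)$. We shall prove that, for large $v$,
$$\Big\|\frac{\hat g}g-1-\frac{\theta g'}g\,\frac Zv\Big\|_2\le\frac Cv.\tag{17}$$

*Step 1: the stopping time.* If $\tau>m_*$, then $D_\tau\le d\le A_{m_*}$. If $\tau<m_*$, then $A_{m_*}-1<d\le D_\tau$. In either case $|A_\tau-A_{m_*}|\le|Z|+1$. The increments of $v_m$ are at most those of $A_m$, so
$$|v_\tau-v|\le|Z|+1.$$
It follows that $I\le v+1+\sqrt I$, and hence $I\le2v+3$. Thus $v$ is large when $I$ is large. Inequality (14) gives $\|Z\|_p\le C_p\{(v+1+\|Z\|_p)^{1/2}+1\}$, so $\|Z\|_p\le C_p\sqrt v$. The event $\mathscr E=\{|Z|\le v/4\}$ therefore satisfies $P(\mathscr E^c)=O(v^{-p})$ for every $p$.

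*Step 2: expansion on $\mathscr E$.* For $k\ge2$, the values $k-1$ and $k$ of $K_m$ are equally probable at the parameter $\hat\theta(m,k)$. They are therefore modes, and Darroch's theorem gives $|A_\nu(\hat\theta)-D_\nu|\le1$. This also holds for $K=1$, when $\hat\theta=0$. Thus
$$|A_\nu(\theta)-A_\nu(\hat\theta)-Z|\le2.$$

Let $h=\log(\hat\theta/\theta)$. From $\partial_\xi A_\nu=-v_\nu$ and $|\partial_\xi v_\nu|\le v_\nu$, we obtain
$$v_\nu(\theta)(1-e^{-|h|})\le|Z|+2.$$
On $\mathscr E$, we have $v_\nu\ge2v/3$. Hence $|h|\le\log2$ and $|h|\le C(|Z|+1)/v$. Taylor's formula and $|v_\nu-v|\le|Z|+2$ now give
$$h=Z/v+O\{(Z^2+v)/v^2\}.$$

Also $D_\nu\ge v_\nu-|Z|-1\ge v/3$ on $\mathscr E$. By Theorem 3, or by Lemma 4 for $u$, we have $\hat g=g(\hat\theta)\{1+O(1/v)\}$. The first two $\xi$-derivatives of $\log g$ are bounded by $i+1$. The expression inside the norm in (17) is therefore $O\{(Z^2+v)/v^2\}$ on $\mathscr E$, and this has $L^2$ norm $O(1/v)$.

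*Step 3: the complement of $\mathscr E$.* By Step 1 and Hölder's inequality, it suffices to show that $\|\hat g/g\|_4\le Cv^{3i}$. For $0\le t\le i$, put
$$G_t(l)=\Big[(\theta+1)^{[\nu-1]}\Big/\prod_{j=1}^t(\theta+N-j)\Big]_l.$$
Then $G_{t-1}(l)=G_t(l-1)+(N-t)G_t(l)$. Lemma 1, with $a_j=j$ and $b_r=N-t-1+r$, gives $G_t(l)\ge0$ for $l+t\le\nu+1$. If $\nu<N$, then $K+i\le\nu+1$. If $\nu=N$, all $G_t(l)$ are non-negative because the denominator cancels. Repeatedly dropping one or the other term of the recursion gives
$$0\le G_i(K-1)\le\min\Big\{\frac{s(\nu,K-1)}{\prod_{j\le i}(N-j)},\ s(\nu,K+i-1)\Big\}.\tag{18}$$
Recall that $\hat R_i=\Lambda_iG_i(K-1)/s(\nu,K)$.

Suppose that $\theta\le N$. Then $R_i\ge c\theta$, while (18) gives $\hat R_i\le2\hat\theta$. Since $P(J>j)\le\{1+j/(2\theta)\}^{-j/2}$, equations (12) and (13) give $\|\hat\theta\|_4\le\|J^2\|_4\le C(1+\theta)$. Thus $\|\hat R_i/R_i\|_4\le C$.

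Suppose that $\theta>N$. The number $s(m,l)$ is the elementary symmetric function of degree $m-l$ in $1,\dots,m-1$. Any $l$ of these integers sum to at least $l^2/2$, so $(m-l)s(m,l)\ge(l^2/2)s(m,l+1)$. As $\nu\le K(D_\nu+1)$, it follows that
$$\frac{s(\nu,l+1)}{s(\nu,l)}\le\frac{2(D_\nu+1)^3}{\nu^2}\qquad(K\le l\le\nu).$$
If $D_\nu\ge1$, the recursion for $G_1$ gives $0\le\hat u\le s(\nu,K+1)/s(\nu,K)$. If $D_\nu=0$, formula (10) gives $0\le\hat u\le1/\binom\nu2$. Combining these bounds with (18) and $A_\nu\le\nu^2/\theta$, we obtain for both choices of $g$
$$0\le\hat g/g\le C\{1+(D_\nu+1)^3/A_\nu\}^i.$$

Here $A_m\le2v_m$, so Step 1 gives $\|D_\nu+1\|_p\le C_pv$. If $m_*=n$, then $A_\nu\ge v\ge1$. Otherwise $d>v-1$. In that case, for $0<x\le1$, let $m_x$ be the largest $m$ with $A_m\le x$. Then $m_x<N$, and a union bound gives
$$P(A_\nu\le x)\le P(D_{m_x}\ge d-1)\le x^{d-1}.$$
In both cases $\|1/A_\nu\|_{8i}\le C$ for large $v$. The required fourth-moment bound follows, and (17) is proved.

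*Step 4: conclusion.* Differentiating $E_\theta[\hat g]=g$ gives $\operatorname{Cov}(\hat g,Z)=\theta g'$. Consequently,
$$\operatorname{Var}(\hat g)-\frac{(\theta g')^2}I=\min_\lambda\|\hat g-g-\lambda Z\|_2^2\le\frac{Cg^2}{I^2}.$$
This proves (i). For (ii), use $\theta R_1'/R_1\ge1/3$ when $\theta\le N$. When $\theta>N$, use $R_1=N-N(N-1)u$ and $|\theta u'/u|\ge1/2$.

For Corollary 1, each summand of $v_n$ is at least $\min(j/\theta,\theta/j)/4$, so $v_n\to\infty$. Next,
$$P(\tau>n)\le2^dE[2^{-D_n}]\le2^de^{-A_n/2}\le2^de^{-v_n/2}.$$
Optional stopping gives $E[A_\tau-A_n]=E[D_\tau-D_n]\le d$. Hence $0\le I-v_n\le d$ and $E[\tau-n]\le d(1+\theta/n)=o(n)$. The variance formula follows from (i) and $|\theta R_i'|\le iR_i$. ∎

### B.6 Theorem 5

Put $\sigma=N^\alpha n^{-\alpha/2}$, and work first under $P_\theta$. We use $\|K_m\|_p\le C_pm^\alpha$ for all $p$ (Pitman, 2006, Theorem 3.8). For $i=1$, Stirling's formula gives $\psi_m=\psi_m(\theta)\asymp N^{\alpha-1}m^{-\alpha}$.

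*Step 1: the Bayes predictor.* Let $U_m$ be the number of singletons in $\Pi_m$. Define
$$X_m=N\psi_m(\theta+\alpha K_m),$$
$$M_m=E[S_1\mid\Pi_m]=\psi_m\{(N-m)(\theta+\alpha K_m)+(\theta+\alpha+m-1)U_m\},$$
where $\psi_m$ is a scalar factor. Both are martingales, with $X_1=M_1$ and $M_N=S_1$. Let $\beta_m$ and $\chi_m$ be the increments $K_{m+1}-K_m$ and $U_{m+1}-U_m$, centered given $\Pi_m$. Then
$$X_{m+1}-X_m=\psi_{m+1}N\alpha\beta_m,\qquad M_{m+1}-M_m=\psi_{m+1}\{(N-m-1)\alpha\beta_m+(\theta+\alpha+m)\chi_m\}.$$
The centered increments are bounded by 2 and have conditional variances at most $CK_m/m$. A new class appears with probability $(\theta+\alpha K_m)/(\theta+m)$, which is bounded away from one and has mean of order $m^{\alpha-1}$. Thus $E[\beta_m^2]\asymp m^{\alpha-1}$.

Summing variances gives $\|X_{2n}-X_n\|_2\asymp\sigma$, and $\|M_m-X_m\|_2\le C\sigma n/N$ for $m\le2n$. Together with (14), this yields
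$$\|M_n-X_n\|_2=o(\sigma),\qquad c\sigma\le\|S_1-M_n\|_2\le\|S_1-M_n\|_4\le C\sigma.\tag{19}$$

*Step 2: the UMVUE.* Let $\mathscr E=\{K_n\le n/2\}$. Then $P(\mathscr E^c)=O(n^{-p})$ for every $p$, and $\tau=\nu=n$ on $\mathscr E$ for large $n$. Since
$$P(J>j)\le\prod_{l\le j}\frac{\theta+l\alpha}{\theta+l},$$
all moments of $J$ are bounded. By (12) and (13), so are those of $\hat\theta$.

From (16) and $\hat\theta+n\ge(1-\alpha)n$, we have $|\psi_n(\hat\theta)/\psi_n(\theta)-1|\le C|\hat\theta-\theta|/n$ on $\mathscr E$. Theorem 3 therefore gives
$$|\hat R_1-X_n|\le CN^\alpha n^{-\alpha}(1+|\hat\theta|)^2\quad\text{on }\mathscr E.$$
The right side has $L^2$ norm $o(\sigma)$.

To treat $\mathscr E^c$, note that $\hat R_1(J,J)$ is non-negative by (15) and unbiased at every parameter by (12). At the parameter $j^2$, we have $P_{j^2}(J=j)\ge c/j$ and $R_1(j^2)\le N^\alpha(j^2+1)^{1-\alpha}$. Hence $\hat R_1(j,j)\le Cj^3N^\alpha$, and (12) gives $\|\hat R_1\|_4\le CN^\alpha$. The same bound holds for $X_n$. It follows that $\|\hat R_1-X_n\|_2=o(\sigma)$.

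Put $\zeta=(S_1-M_n)1_{\mathscr E}/\sigma$. Using (19), we have shown that
$$\|(S_1-\hat R_1)/\sigma-\zeta\|_2\to0,\qquad E[\zeta\mid\mathscr F_\tau]=0,\qquad c\le\|\zeta\|_2\le\|\zeta\|_4\le C.$$

*Step 3: change of law.* Let $f=dQ/dP_\theta$ and $f_\tau=E[f\mid\mathscr F_\tau]$. Because $f$ is bounded, the approximation by $\zeta$ also holds in $L^2(Q)$. For a sufficiently small fixed $\varepsilon>0$,
$$C\ge E_Q[\zeta^2]\ge\varepsilon\big\{E[\zeta^2]-\|\zeta\|_4^2\,P(f<\varepsilon)^{1/2}\big\}\ge c.$$
Bayes' formula and the conditional Cauchy–Schwarz inequality give
$$E_Q\big[E_Q[\zeta\mid\mathscr F_\tau]^2\big]=E\Big[\frac{E[(f-f_\tau)\zeta\mid\mathscr F_\tau]^2}{f_\tau}\Big]\le E\Big[\zeta^2\,\frac{\operatorname{Var}(f\mid\mathscr F_\tau)}{f_\tau}\Big].$$
The last ratio is at most $\|f\|_\infty$. It tends to zero in probability, because $f_\tau\to f>0$ in $L^2$. Since $\|\zeta\|_4\le C$, the right side tends to zero. Thus the risk of $\hat R_1$ is of order $\sigma^2$ and exceeds the Bayes risk by $o(\sigma^2)$. ∎

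## Appendix C Proof of Lemmas

### C.1 Lemma 1

We use induction on $p$. If $k=1$, all factors of $F(-x_1)$ are non-negative. If $k\ge2$ and $p=0$, then $t=0$ and the divided difference vanishes. Otherwise put $F_2=F/(\theta+a_1)$.

If $t\ge1$, then $x_1\le a_1\le a_{k-1}\le b_1$. Thus $\lambda=(a_1-x_1)/(b_1-x_1)$ lies in $[0,1]$, and
$$\frac{\theta+a_1}{\theta+b_1}=\lambda+(1-\lambda)\frac{\theta+x_1}{\theta+b_1}.$$
A decomposition of this kind underlies the canonical form of acyclic phase-type laws (Cumani, 1982). With $F_1=(\theta+b_1)F_2$, it gives
$$F[-x_1,\dots,-x_k]=\lambda F_1[-x_1,\dots,-x_k]+(1-\lambda)F_2[-x_2,\dots,-x_k].$$
The first term deletes $a_1$ and $b_1$, and the second deletes $a_1$ and $x_1$. Each deletion preserves the hypotheses after renumbering, so both terms are non-negative.

If $t=0$, use $F=(a_1-x_1)F_2+(\theta+x_1)F_2$ in the same way. ∎

### C.2 Lemma 2

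In row $m$, write $y_l=y(m,l)$ and
$$r_l=\frac{G(m,l-1)}{G(m,l)}=y_l-(m-l\alpha),\qquad \delta_l=1-\frac{y_{l-1}}{y_l},$$
with $\delta_1=0$. Then $0\le r_l<y_l$, which proves the first claim. Primes refer to row $m+1$. Since $r_l'=r_l(1-\delta_l)$,
$$y_l'=y_l+1-r_l\delta_l.\tag{20}$$

We prove $\delta_l\le1/(j+1)$ by induction on $m$. It is immediate when $j=0$ or $l=1$. Suppose that $\delta_l\le1/(j+1)$ and $\delta_{l-1}\le1/(j+2)$. Using (20) and $0\le r_{l-1}=r_l-y_l\delta_l-\alpha$, we obtain
$$\begin{aligned}
(j+2)(y_l'-y_{l-1}')&=(j+2)\{(y_l-r_l)\delta_l+r_{l-1}\delta_{l-1}\}\\
&\le(j+2)(y_l-r_l)\delta_l+r_l-y_l\delta_l\\
&=(j+1)(y_l-r_l)\delta_l+r_l-r_l\delta_l\\
&\le y_l-r_l\delta_l<y_l'.
\end{aligned}$$
Hence $\delta_l'\le1/(j+2)$, which completes the induction and proves the last inequality of the lemma. Substituting $\delta_l\le1/(j+1)$ in (20) gives $y_l'\ge jy_l/(j+1)$. ∎

### C.3 Lemma 3

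Recursion (6) determines an array $f(m,l)$ linearly from its diagonal and does not increase the supremum norm. If the diagonal is non-decreasing, induction on $m$ shows that every row is non-decreasing and that
$$f(m,l-1)\le f(m+1,l)\le f(m,l),$$
with the first inequality omitted for $l=1$. The diagonal (13) has increments $(1-\alpha)j-\alpha$, of which only finitely many are negative. It is therefore the sum of a non-decreasing sequence and a sequence bounded in terms of $\alpha$. Extending the two sequences separately proves the lemma. ∎

### C.4 Lemma 4

For $0\le t\le i$ and $l'\le l$, put
$$G_t(m',l')=\Big[(\theta+1)^{[m'-1]}\Big/\prod_{r=1}^t(\theta+b_r)\Big]_{l'}.$$
These arrays obey (3). Take $D>2i$. On the diagonal $m'=l'+i-1$, Lemma 1 applies with $a_j=j$, because $l'-2+r\le l+i-2\le m-i\le b_r$. Thus $G_t\ge0$ on that diagonal. Also $G_t(m',1)>0$. By (3), $G_t$ is strictly positive for $m'\ge l'+i$, and Lemma 2 applies with $w=i$.

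Fix the column $l$ and omit it from the notation. Let $y_t(m')=G_t(m'+1)/G_t(m')$. Writing $\theta+b_t=(\theta+m')+(b_t-m')$ gives
$$G_{t-1}(m')=G_t(m')\{y_t(m')+b_t-m'\}.\tag{21}$$
For $m-i\le m'\le m$, put $x=y_t(m')$, $x'=y_t(m'+1)$ and $\beta=b_t-m'\ge-i$. Lemma 2 gives $x,x'\ge D-i$ and $x\le(1+C/D)x'$. With $\beta_+=\max(\beta,0)$, equation (21) yields
$$y_{t-1}(m')=x\,\frac{x'+\beta-1}{x+\beta}=\frac{xx'+\beta_+x}{x+\beta_+}\,\{1+O(1/D)\}.$$
The last fraction is a weighted mean of $x'$ and $x$. Therefore
$$(1-C/D)\,y_t(m')\le y_{t-1}(m')\le(1+C/D)\,y_t(m'+1).$$
Iterating in $t$ gives
$$(1-C/D)\,y_0(m-t)\le y_t(m)\le(1+C/D)\,y_0(m).$$

By (7), $y_0(m)=\hat\theta(m,l)+m\ge D$. By Lemma 3, $y_0(m-t)\ge y_0(m)-t(1+c_\alpha)$. Hence $y_t(m)=y_0(m)\{1+O(1/D)\}$. Since $b_t-m\ge-i$, this implies
$$y_t(m)+b_t-m=\{\hat\theta(m,l)+b_t\}\{1+O(1/D)\}.$$
Finally, (21) gives
$$\hat g(m,l)=\frac{G_i(m)}{G_0(m)}=\prod_{t=1}^i\frac1{y_t(m)+b_t-m},$$
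and the lemma follows. ∎
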